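# The Bethe-Hessian Zero Mode Is Sufficient: Optimal Two-Class Detection from Few Labels under Unknown Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe-Hessian $H_r=(r^2-1)I+D-rA$ at $r=\zeta=(c_{\rm in}+c_{\rm out})/(c_{\rm in}-c_{\rm out})$ was proposed as a way to make clustering insensitive to degree heterogeneity. This article shows that it also removes the cost of much more general heterogeneity. We consider two balanced assortative classes planted, independently of hidden node positions, in a sparse graph with any irreducible integrable kernel $K$. One polynomial-time algorithm, based on convex programs over the near-null vectors of $H_r$, attains the expected overlap of the best estimator that knows $K$, $\zeta$ and all the positions. It uses only the graph and a number of revealed labels that may diverge arbitrarily slowly. No bounded number suffices for all kernels. In the degree-corrected block model, the optimum can be approached with none. The optimal overlap is positive exactly when $\|K\|>\zeta^2$. The main ingredient holds on every unimodular tree of finite mean degree: the reconstruction accuracy is continuous in the noise, and an explicit null vector of $H_\zeta$ carries all the information that distant labels have about the root.

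## 1 Introduction

Communities are rarely the only structure in a network. Popularity, geography and other unrecorded attributes also determine which edges appear, and they may be stronger than the classes of interest. We ask how much accuracy is lost by not knowing them.

For the homogeneous two-class stochastic block model (SBM), the theory is complete. The detection threshold was established in [2, 3, 4]. The optimal overlap is attained in polynomial time, by the work of Mossel, Neeman and Sly [5] and the uniqueness theorem of Yu and Polyanskiy [6]. Hopkins, Hua, Mohanty, Rajaraman and Steurer [7] recently attained it, robustly, by starting belief propagation from a non-backtracking eigenvector.

Less is known for heterogeneous graphs. Gulikers, Lelarge and Massoulié [8, 9] located the threshold of the degree-corrected model (DC-SBM), under conditions on the weights. Stephan and Massoulié [10] described the non-backtracking outliers of low-rank models. Abbe, Li and Sly [11] estimated the leading spectral part of a bounded graphon of constant expected degree. Avrachenkov, Sibemberg and Van Werde [12] studied adjacency eigenvectors in the presence of a latent geometry. To our knowledge, none of these works gives the optimal overlap at bounded mean degree.

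The Bethe-Hessian was introduced in [13]. For block models with a common expected degree $d$, the choice $r=\sqrt d$ is now known to give weak recovery [14, 15]. Dall'Amico, Couillet and Tremblay [1] argued that $r=\zeta$ is the right choice for the DC-SBM, because the probability that two neighbors share a class does not depend on their degrees. They predicted an informative eigenvector with eigenvalue zero, and asked for a better last step than $k$-means. Coste and Zhu [16] confirmed the eigenvalue for the SBM with degrees $\omega(\log n)$.

The observation in [1] remains valid for any heterogeneity that is independent of the classes. We develop it in the general sparse model of Bollobás, Janson and Riordan [17], with two balanced assortative classes.

a) For every irreducible integrable kernel, we determine the threshold and the optimal overlap. A single polynomial-time algorithm attains this overlap from the graph and any diverging number of revealed labels.

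b) On every unimodular tree of finite mean degree, the reconstruction accuracy is continuous and is unaffected by noise at the leaves. The latter property was proved in [6] for Galton–Watson trees and some recursively generated variants. Our proof needs no independence between branches.

c) On the same trees, a null vector of $H_\zeta$ that is linear in the labels is sufficient for the nonlinear problem of reconstructing the root.

Section 2 states the results. Section 3 presents and analyzes the algorithm, and Section 4 removes the revealed labels for the DC-SBM. The remaining proofs are in the supplementary material.

## 2 Model and Main Results

### 2.1 Model setting

Each node $i\le n$ has a uniform position $\xi_i\in[0,1]$ and a uniform label $\sigma_i\in\{\pm1\}$, all independent. Given these, edges are independent, with

$$\mathbb P(A_{ij}=1\mid\xi,\sigma)=\min(1,M_{ij}),\qquad M_{ij}=\frac{K(\xi_i,\xi_j)(1+t\sigma_i\sigma_j)}{n},\qquad t=\frac1\zeta. \tag{1}$$

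Replacing the cap $1$ by a smaller positive constant changes none of the proofs.

**Assumption 1.** The parameter $t\in(0,1)$ and the kernel $K\ge0$ do not depend on $n$. The kernel is symmetric and integrable. It is also irreducible: there is no set $S$ with $0<|S|<1$ such that $K=0$ almost everywhere on $S\times S^c$.

Let $\lambda(a)=\int K(a,b)\,db$, and let $\|K\|\le\infty$ be the operator norm on $L^2[0,1]$. The DC-SBM is the case $K(a,b)=c\,\theta(a)\theta(b)$ with $\theta>0$ and $\int\theta=1$. There $\|K\|=c\Phi$, where $\Phi=\int\theta^2$. The overlap of $\hat\sigma\in\{\pm1\}^n$ is ${\rm Ov}(\hat\sigma)=|\langle\hat\sigma,\sigma\rangle|/n$. We write "whp" for "with probability tending to one".

The local limit of (1) is the following tree $T_K$. The root $o$ has a uniform position, and the children of a node at position $a$ form a Poisson process of intensity $K(a,b)\,db$. Given the tree and the positions, the labels form the *broadcast process*: $\sigma_o$ is uniform, and the products $\sigma_i\sigma_j$ along edges are independent with mean $t$.

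We use local convergence in the following standard form. If $F$ is a measurable function of a ball of fixed radius, with its positions and labels, and $|F|\le C(1+d_o)$, then

$$\frac1n\sum_iF(\text{ball around }i)\to\mathbb E F(T_K)\quad\text{in probability.} \tag{2}$$

Indeed, the densities of one or two marked balls converge pointwise, hence in total variation. The degrees are uniformly integrable because $\mathbb E d_i\le\mathbb E d_o$. In particular, only $o(n)$ nodes lie within a fixed distance of any set of $o(n)$ nodes.

A random rooted tree, possibly with marks, is *unimodular* [18] if

$$\mathbb E\sum_{j\sim o}F(T,o,j)=\mathbb E\sum_{j\sim o}F(T,j,o)\qquad\text{for all }F\ge0. \tag{3}$$

A property that holds almost surely at the root then holds almost surely at every node. The tree $T_K$, with its positions and labels, is unimodular.

### 2.2 The zero mode of $H_\zeta$

Fix a locally finite tree. For a directed edge $e=(i\to j)$, let $T_e$ be the component of $i$ after deleting the edge $ij$. The *children* $e'\prec e$ are the edges $(l\to i)$ with $l\ne j$. Start from $m_e^0=1$ and $u_e^0=\sigma_i$, and set

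$$\frac{m_e^{R+1}}{1-m_e^{R+1}}=t^2\sum_{e'\prec e}m_{e'}^R,\qquad u_e^{R+1}=t(1-m_e^{R+1})\sum_{e'\prec e}u_{e'}^R, \tag{4}$$

$$Z_i^R=1-t^2+t^2\sum_{l\sim i}m^R_{l\to i},\qquad x_i^R=\frac{t}{Z_i^R}\sum_{l\sim i}u^R_{l\to i},\qquad q_i^R=1-\frac{1-t^2}{Z_i^R}. \tag{5}$$

Up to normalization, $x_i^R$ is the electrical-flow estimator of Evans, Kenyon, Peres and Schulman [19]. A related construction for $H_{\sqrt d}$ appears in [15]. The numbers $m_e^R$ decrease in $R$. We drop the superscript to denote limits.

**Lemma 1.** *Under the broadcast process, $u_e^R$ and $x_i^R$ converge in $L^2$. The limits satisfy*

$$H_\zeta x=0,\qquad u_{i\to j}=x_i-t(1-m_{i\to j})x_j. \tag{6}$$

*Moreover $\mathbb E[u_{i\to j}\sigma_i]=m_{i\to j}\ge\mathbb E u_{i\to j}^2$, and*

$$\mathbb E[x_i^R\sigma_i]=\mathbb E(x_i^R)^2=q_i^R,\qquad\mathbb E(x_i^R)^4\le3,\qquad|x_i^R|\le t^{-R-1}.$$

*Proof.* For $e=(i\to j)$ and $R\le R'$, induction on $R$ gives

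$$\mathbb E[u_e^R\mid\sigma_i]=m_e^R\sigma_i,\qquad{\rm Cov}(u_e^R,u_e^{R'}\mid\sigma_i)=(1-t^2)(1-m_e^R)m_e^{R'}.$$

The induction step uses that different children are independent given $\sigma_i$, and that the child $e'$ has conditional covariance $(1-t^2)m_{e'}^{R'-1}$. The stated first and second moments follow, as does $\mathbb E(u_e^R-u_e^{R'})^2\le m_e^R-m_e^{R'}$.

The variable $x_i^R$ is a nonnegative combination of the labels at distance $R+1$, so its coefficients sum to $q_i^Rt^{-R-1}$. Any four nodes of a tree can be paired by edge-disjoint paths. Their joint moment is therefore at most the sum over the three pairings, which gives $\mathbb E(x_i^R)^4\le3(q_i^R)^2$.

Write $g_e=t(1-m_e)$. The limits of (4) and (5) give

$$(1-m_{i\to j})Z_i=1-g_{i\to j}g_{j\to i},\qquad x_i=\frac{u_{i\to j}+g_{i\to j}u_{j\to i}}{1-g_{i\to j}g_{j\to i}}. \tag{7}$$

This proves the second identity in (6). Substituting it for each neighbor of $i$ yields $t^2(H_\zeta x)_i=Z_ix_i-t\sum_lu_{l\to i}=0$. ∎

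We call $x$ the *zero mode*. Its definition does not involve $K$ or the positions.

### 2.3 Performance analysis

By backward martingale convergence, the following limit exists:

$$W_o=\lim_{R\to\infty}\mathbb E[\sigma_o\mid T,(\sigma_v)_{{\rm dist}(o,v)\ge R}].$$

Put ${\rm Ov}^*(t)=\mathbb E|W_o|$.

**Theorem 1 (Sufficiency of the zero mode).** *Let $T$ be a unimodular random tree with $\mathbb E d_o<\infty$, and let $t\in(0,1)$.*

1. *Almost surely, $\mathbb E[W_o^2\mid T]$ is continuous at $t$ as a function of the broadcast parameter. The function ${\rm Ov}^*$ is continuous on $(0,1)$.*
2. *Suppose the labels at distance $R$ are flipped independently with a fixed probability less than $1/2$. Then the posterior mean of $\sigma_o$ given $T$ and these noisy labels converges to $W_o$ in $L^2$.*
3. *Almost surely, $\mathbb E[\sigma_o\mid T,(x_v)_{v\in T}]=W_o$.*

From now on, ${\rm Ov}^*$ refers to $T_K$. Revealed nodes are chosen uniformly, independently of everything else.

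**Theorem 2 (Optimal detection).** *Under Assumption 1, the following hold.*

1. *Every estimator that knows $A$, $K$, $t$, $\xi$ and $o(n)$ revealed labels has $\limsup\mathbb E\,{\rm Ov}\le{\rm Ov}^*(t)$.*
2. *For every $\varepsilon_0>0$, Algorithm 1 with suitable constant parameters computes from $A$ alone a list of bounded length with $\liminf\mathbb E\max_{\rm list}{\rm Ov}\ge{\rm Ov}^*(t)-\varepsilon_0$.*
3. *There is one randomized polynomial-time algorithm, the same for all $K$ and $t$, with the following property. Given $A$ and $\nu_n$ revealed labels, where $\nu_n\to\infty$ and $\nu_n=o(n)$, it achieves $\mathbb E\,{\rm Ov}\to{\rm Ov}^*(t)$.*
4. *${\rm Ov}^*(t)>0$ if and only if $\|K\|>\zeta^2$.*

**Corollary 3 (DC-SBM).** *Consider the DC-SBM with $t\in(0,1)$ and any positive weights of finite mean. For every $\varepsilon_0>0$, a polynomial-time algorithm with suitable constant parameters achieves $\liminf\mathbb E\,{\rm Ov}\ge{\rm Ov}^*(t)-\varepsilon_0$ from $A$ alone.*

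**Remark 1 (The number of labels must diverge).** Let $\tau_1,\dots,\tau_k$ be the first $k$ Rademacher functions, and take $K(a,b)=c\prod_p(1+t\tau_p(a)\tau_p(b))$. The tree is Poisson($c$), so ${\rm Ov}^*$ does not depend on $k$. The vectors $\sigma,\tau_1(\xi),\dots,\tau_k(\xi)$ are exchangeable given $A$ and asymptotically orthogonal. Hence every estimator based on $A$ has $\mathbb E\,{\rm Ov}^2\le1/(k+1)+o(1)$. With a fixed number $\nu$ of revealed labels, summing over their possible values gives the bound $2^\nu/(k+1)+o(1)$.

**Remark 2 (Comparison with the Gaussian prediction).** The squared correlation between $x_o$ and $\sigma_o$ is exactly $\mathbb E q_o$. On the regular tree with branching number $b>\zeta^2$, it equals $(b+1)(b-\zeta^2)/(b^2-\zeta^2)$. The heuristic value in [1], with $c\Phi$ replaced by $b$, is $(b-\zeta^2)/(b-1)$. The two agree within a factor $1+1/b$.

## 3 Estimating the Zero Mode

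### 3.1 The algorithm

The hidden positions may give $H_\zeta$ negative eigenvalues and additional null vectors. So the zero mode has no fixed rank in the spectrum, and we search among all delocalized near-null vectors. These form a set of small entropy, on which a few held-out edges provide an accurate test.

**Algorithm 1.** The parameters are rationals $r>1$ and $\delta,\eta,\varepsilon,\gamma\in(0,1)$, and integers $\ell,R,N$.

1. Put each edge in $G''$ with probability $\delta$, and otherwise in $G'$. Let $\hat A$ be the adjacency matrix of the edges of $G''$ that touch no other edge of $G''$. Degrees, balls and $H_r$ now refer to $G'$. With $\tilde D=I+D$, define
$$\mathcal K(r,\eta)=\Big\{X\succeq0:\ \sum_i\tilde D_{ii}X_{ii}^2\le4\,{\rm tr}\tilde D,\quad{\rm tr}(\tilde D^{-1}H_rXH_r)\le\eta n\Big\},$$
and let $\mathcal C(r,\eta)=\{y:yy^\top\in\mathcal K(r,\eta)\}$.
2. Find the symmetric matrix $Q$ of least Frobenius norm such that $|\langle\hat A-Q,X\rangle|\le\varepsilon n$ for all $X\in\mathcal K(r,\eta)$.
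3. Build an $(\varepsilon\sqrt n/2)$-net of $\{Qy:\|y\|^2\le2\,{\rm tr}\tilde D\}$ from a grid in the leading eigenvectors of $Q$. If it needs more than $N$ points, return a constant labeling. Otherwise, for each net point $p$, find the vector $y\in\mathcal C(r,\eta)$ of least norm with $\|Qy-p\|\le\varepsilon\sqrt n$, if one exists.
4. For each such $y$, set $z=y+\gamma g$, with $g$ a fresh standard Gaussian vector. If the ball $B_{\ell+R+1}(v)$ is a tree with at most $N$ nodes, label $v$ by the sign of
$$\sum_\tau\tau_v\prod_{ij}\Big(1+\frac{\tau_i\tau_j}{r}\Big)\exp\Big(-\frac1{2\gamma^2}\sum_{i\in B_\ell(v)}\big(z_i-x_i^R(\tau)\big)^2\Big).$$
Here $\tau$ ranges over labelings of that ball, $ij$ ranges over its edges, and $x^R(\tau)$ is given by (5) with $t=1/r$. Label all other nodes $+1$. Return the list of these labelings.

The set $\mathcal C$ is convex and symmetric. By Cauchy–Schwarz, ${\rm tr}(\tilde DX)\le2\,{\rm tr}\tilde D$ on $\mathcal K$. Steps 2 and 3 are convex programs, and step 2 has a semidefinite program as its separation oracle. The feasible points used below satisfy the constraints with slack, so approximate solutions suffice. For fixed parameters, the running time is $O(n^{c_0})$ with $c_0$ an absolute constant.

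Step 2 is a version of weak regularity [20]. Testing on held-out edges is used in [21]. Describing a global vector locally and then denoising it is the strategy of [7].

### 3.2 Exploiting the held-out edges

In this subsection the limit tree is $T'=T_{(1-\delta)K}$. On $G'$, define $x_i^R$ by (5), using the true labels, if $B_{R+1}(i)$ is a tree. Set $x_i^R=0$ otherwise. Let $\bar q(a)=\mathbb E[q_o\mid\xi_o=a]$.

The first lemma says that near-null vectors see the labels through a single direction, however the labels are weighted by position.

**Lemma 2.** *Suppose $\mathbb E q_o>0$. Then $\bar q>0$ almost everywhere. Let $f:[0,1]\to[0,1]$ be measurable, and put $c_f=\mathbb E[f(\xi_o)q_o]/\mathbb E q_o$. For every $\varepsilon>0$ there is $\eta>0$ such that, for each sufficiently large $R$, whp*

$$|\langle y,f(\xi)\sigma-c_fx^R\rangle|\le\varepsilon n\qquad\text{for all }y\in\mathcal C(\zeta,\eta).$$

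Let $\tilde K(a,b)=\delta K(a,b)e^{-\delta\lambda(a)-\delta\lambda(b)}$, and let $\tilde K_J$ be its average over dyadic squares of side $2^{-J}$. Both kernels have row integrals at most $1$. Put $M^J_{ij}=\tilde K_J(\xi_i,\xi_j)(1+t\sigma_i\sigma_j)/n$.

**Lemma 3.** *For every $\varepsilon>0$ and every sufficiently large $J$, there is $\eta>0$ such that whp $|\langle\hat A-M^J,X\rangle|\le\varepsilon n$ for all $X\in\mathcal K(\zeta,\eta)$.*

The two lemmas are proved in Sections D and E.

**Proposition 4.** *Suppose $\mathbb E q_o>0$, and let $\rho>0$. There are $\varepsilon,\eta$ such that, for all sufficiently large $R,N$ and all $r$ sufficiently close to $\zeta$, whp step 3 produces a vector $y$ with $\|y-x^R\|^2\le\rho n$.*

*Proof.* Implicit constants depend only on $K$, $t$ and $\delta$. Let $f(a)=\int\tilde K(a,b)\bar q(b)\,db$. Then $0\le f\le1$, and $c_f>0$ because $\bar q>0$.

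Given $\varepsilon$, take $J$ large. Then take $\eta$ so small that Lemmas 2 and 3 hold with tolerance $\varepsilon/2$ and with $4\eta$ in place of $\eta$. Since $\|\tilde D^{-1/2}(H_r-H_\zeta)\tilde D^{-1/2}\|=O(|r-\zeta|)$, for $r$ close to $\zeta$ we have whp

$$\mathcal K(\zeta,\eta/4)\subset\mathcal K(r,\eta)\subset\mathcal K(\zeta,4\eta).$$

By (6), Cauchy–Schwarz and (3),

$$\mathbb E\frac{(H_\zeta x^R)_o^2}{1+d_o}\le C\,\mathbb E(1+d_o)(x_o^R-x_o)^2\longrightarrow0.$$

Together with the fourth-moment bound and (2), this shows that for large $R$, whp $x^R\in\mathcal C(\zeta,\eta/8)$.

The matrix $M^J$ is feasible in step 2, so $\|Q\|_F\le2\max\tilde K_J$. The net therefore has bounded size. For some net point, $x^R$ is feasible in step 3. The corresponding minimizer $y$ satisfies $\|y\|\le\|x^R\|$. The vector $h=(x^R-y)/2$ lies in $\mathcal C(r,\eta)$ and has $\|Qh\|\le\varepsilon\sqrt n$. Polarization now gives

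$$h^\top M^Jx^R=h^\top Qx^R+O(\varepsilon n)=O(\varepsilon n).$$

By (2) and the symmetry $\sigma\mapsto-\sigma$, uniformly in $i$,

$$(M^Jx^R)_i=t\sigma_if_{J,R}(\xi_i)+o_{\mathbb P}(1),\qquad f_{J,R}(a)=\mathbb E[\tilde K_J(a,\xi_o)q_o^R].$$

For large $J$ and $R$, we have $\|f_{J,R}-f\|_2\le\varepsilon$. Lemma 2 then gives $tc_f\langle h,x^R\rangle=O(\varepsilon n)$. Finally, $\|y\|\le\|x^R\|$ implies $\|y-x^R\|^2\le4\langle h,x^R\rangle$. It remains to take $\varepsilon$ small. ∎

### 3.3 From the zero mode to the labels

*Proof of Theorem 2(2).* We may assume $0<\varepsilon_0<{\rm Ov}^*(t)$. Put $\varepsilon_1=\varepsilon_0/4$.

The broadcast process with parameter $(1-\delta)t$ is obtained by deleting each edge with probability $\delta$ and running independent broadcasts with parameter $t$ on the components. Revealing the deleted edges can only help. So the optimal accuracy on $T'$ is at least ${\rm Ov}^*((1-\delta)t)$. By Theorem 1(1), this exceeds ${\rm Ov}^*(t)-\varepsilon_1$ for small $\delta$. In particular $\mathbb E q_o>0$ on $T'$, by (A.3).

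By Theorem 1(3) and martingale convergence, observing $x$ on a large ball $B_\ell(o)$ loses arbitrarily little accuracy. Adding Gaussian noise of small size $\gamma$ also loses arbitrarily little, since bounded tests can be approximated by continuous ones. Fix $\ell$ and $\gamma$ so that the total loss is at most $\varepsilon_1$.

As $R\to\infty$, the law of $(T',\sigma_o,(x^R+\gamma g)|_{B_\ell(o)})$ converges in total variation to the corresponding law with $x$. When $r=\zeta$, step 4 is the Bayes rule for this observation on balls of size at most $N$. On these balls the law is also continuous in the broadcast parameter. Take $R$ large, then $N$ large, then $r$ close to $\zeta$. By (2), step 4 applied to $x^R$ has expected signed overlap at least ${\rm Ov}^*(t)-3\varepsilon_1-o(1)$.

Replacing $x^R$ by $y$ changes the probability of labeling $v$ correctly by at most

$$\min\big(1,\ \|(y-x^R)|_{B_\ell(v)}\|/\gamma\big).$$

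Suppose $\|y-x^R\|^2\le\rho n$. Over the nodes with $|B_{2\ell}(v)|\le N_1$, the squares of these restricted norms sum to at most $N_1\rho n$. The other nodes form a small fraction when $N_1$ is large. Hence the loss in overlap is at most $\varepsilon_1$ for some $\rho>0$ that does not depend on $R$, $N$ or $r$. Apply Proposition 4 with this $\rho$. ∎

*Proof of Theorem 2(3).* Fix an enumeration of the countably many parameter tuples. Run Algorithm 1 with each of the first $\nu_n$ tuples. Stop each run after $n^{c_0+1}$ operations, and keep at most $\nu_n$ labelings from it. Output the labeling with the largest overlap on the revealed nodes.

Every fixed tuple is eventually run in full. By Hoeffding's inequality and a union bound, the selection loses $O(\sqrt{\log\nu_n/\nu_n})$ in expectation. Parts 1 and 2 of the theorem now give the limit. ∎

Part 1 is proved in Section F, and part 4 in Section A.

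## 4 The Degree-Corrected Model without Labels

For the DC-SBM, modularity on fresh edges can replace the revealed labels.

*Proof of Corollary 3.* Hold out each edge with a small probability $\delta_0$, and call the resulting adjacency matrix $\check A$. Apply Theorem 2(2) to the remaining graph. By the thinning argument of Section 3.3, the best labeling $s^*$ in the list has expected overlap as close to ${\rm Ov}^*(t)$ as we wish.

Write $\theta_i=\theta(\xi_i)$. For $s$ in the list, put $\alpha=\langle\theta,s\rangle/n$ and $\beta=\langle\theta\sigma,s\rangle/n$. The Poisson coupling of Section E and Chebyshev's inequality give, up to errors $o_{\mathbb P}(n)$,

$$s^\top\check As=\delta_0c(\alpha^2+t\beta^2)n,\qquad s^\top\check A\mathbf 1=\delta_0c\alpha n,\qquad\mathbf 1^\top\check A\mathbf 1=\delta_0cn.$$

Output the element $\hat s$ that maximizes $s^\top\check As-(s^\top\check A\mathbf 1)^2/\mathbf 1^\top\check A\mathbf 1$. It maximizes $|\beta|$ up to $o_{\mathbb P}(1)$.

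For integrable $f\ge0$, define the deficit

$$\Delta_f(s)=\mathbb E[f(\xi_o)|W_o|]-\tfrac1n\mathbb E|\langle f(\xi)\sigma,s\rangle|.$$

As a function of $f$, it is positively homogeneous, superadditive and $2$-Lipschitz in $L^1$. It is asymptotically nonnegative by Proposition 5 of Section F, and hence asymptotically increasing in $f$. For all $L,L'>0$, up to $o(1)$,

$$\Delta_\theta(\hat s)\le\Delta_\theta(s^*)\le L\Delta_1(s^*)+2\|(\theta-L)_+\|_1,$$

$$\Delta_1(\hat s)\le L'\Delta_\theta(\hat s)+2\|(1-L'\theta)_+\|_1.$$

Choose $L'$ large, then $L$ large, then $\Delta_1(s^*)$ small. ∎

## 5 Concluding Remarks

In model (1), the hidden heterogeneity does not reduce the attainable accuracy. It only leaves a choice among finitely many candidate partitions, at any fixed precision. Two properties of $H_\zeta$ account for this. Its zero mode has the same local formula for every kernel, and it retains all the information needed for optimal reconstruction.

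The algorithm uses $H_\zeta$ through convex programs. We do not prove that the zero mode is an isolated eigenvector of the finite matrix. The constants are not explicit and may be very large, and we make no claim about practical performance. The channel comparison (A.1) is specific to two symmetric classes, so the proof does not cover unequal class sizes or more than two classes.

# Supplementary material

## A Channels and percolation

A *symmetric channel* $P$ is an observation of a uniform sign whose posterior mean $W_P$ has a symmetric law. It is equivalent to revealing the strength $|W_P|$, together with a noisy copy of the sign that has correlation $|W_P|$ with it. We use the following notation.

- $\chi(P)=\mathbb EW_P^2$.
- $P\preceq Q$ means that $P$ can be simulated from $Q$. Equivalently, $W_P$ is below $W_Q$ in convex order.
- $P\otimes Q$ is a pair of conditionally independent observations.
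- $B_\varphi P$ is $P$ applied to a copy of the sign with correlation $\varphi$. Its posterior mean is $\varphi W_P$.

Both operations preserve $\preceq$, and $B_\varphi P$ increases with $\varphi$. If $P\preceq Q$, there is a coupling with $\mathbb E(W_Q-W_P)^2=\chi(Q)-\chi(P)$.

The stringy tree lemma of [19], in the form of [6, Theorem 8], states that for $\varphi\in[0,1]$,

$$B_\varphi(P_1\otimes\dots\otimes P_d)\preceq B_\varphi P_1\otimes\dots\otimes B_\varphi P_d. \tag{A.1}$$

If $P$ and $Q$ have independent strengths $\alpha$ and $\beta$, Bayes' rule gives $\chi(P\otimes Q)=\mathbb E\psi(\alpha,\beta)$, where

$$\psi(\alpha,\beta)=1-\frac{(1-\alpha^2)(1-\beta^2)}{1-\alpha^2\beta^2}=\beta^2+\frac{\alpha^2(1-\beta^2)^2}{1-\alpha^2\beta^2},\qquad\psi(1,1)=1. \tag{A.2}$$

Hence $1-\chi(P\otimes Q)\ge(1-\chi(P))(1-\chi(Q))$. In particular, $\chi$ is subadditive.

Fix a rooted tree. Let $p_o$ be the probability that the root has an infinite cluster when edges are kept with probability $t^2$. Iterating the last inequality gives $\mathbb E[W_o^2\mid T]\le p_o$.

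Lyons [22] proved that $p_o\le2\mathscr C/(1+\mathscr C)$. Here $\mathscr C$ is the effective conductance from the root to infinity, when edges in generation $k$ have conductance $t^{2k}/(1-t^2)$. The series and parallel laws are exactly the first recursion in (4), and they give $\mathscr C/(1+\mathscr C)=q_o$. Since $x_o$ is measurable with respect to arbitrarily distant labels, Lemma 1 gives $q_o=\mathbb E[x_oW_o\mid T]$. By Cauchy–Schwarz,

$$q_o\le\mathbb E[W_o^2\mid T]\le p_o\le2q_o. \tag{A.3}$$

*Proof of Theorem 2(4).* The percolation cluster of the root in $T_K$ is $T_{t^2K}$. By [17, Theorem 6.1], it is infinite with positive probability exactly when $t^2\|K\|>1$. Apply (A.3). ∎

## B Continuity of the accuracy

We prove Theorem 1(1). For $e=(i\to j)$, let $P_e^R$ be the channel from $\sigma_i$ to the labels at depth $R$ in $T_e$. Let $w_k^R(e)\in[0,1]$ be the $2k$-th moment of its posterior mean, given $T$. This is a rational nondecreasing function of $t$, and it is nonincreasing in $R$. The limiting channels satisfy

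$$P_e=\bigotimes_{e'\prec e}B_tP_{e'}. \tag{B.1}$$

Write $w(e)=\chi(P_e)$.

**Step 1: an identity at the root.** For each $j\sim o$, use a parameter $s_j$ inside $T_{j\to o}$ and a parameter $v_j$ on the edge $jo$. Let $Y_j$ be the posterior mean of $\sigma_o$ given the labels at depth $R$ of this branch.

Let $\mathbb E_0$ make the branches independent, keeping their marginal laws. The true joint law then has density

$$\Lambda=\tfrac12\prod_j(1+Y_j)+\tfrac12\prod_j(1-Y_j).$$

Let $\Lambda_j$ be the same expression without branch $j$, and let $V_j$ be the posterior mean given the other branches. Then $\Lambda=\Lambda_j(1+Y_jV_j)$. Put $\hat w_k(o\to j)=\mathbb E_0[\Lambda_jV_j^{2k}]$. Expanding $(1+z)\log(1+z)$ and using the symmetry of $Y_j$, we get for every $j$

$$\mathbb E_0[\Lambda\log\Lambda]=\mathbb E_0[\Lambda_j\log\Lambda_j]+\sum_{k\ge1}\frac{v_j^{2k}\,w_k^R(j\to o;s_j)\,\hat w_k(o\to j)}{2k(2k-1)}. \tag{B.2}$$

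Neither the first term on the right nor $\hat w_k(o\to j)$ depends on $(s_j,v_j)$. The expectations are finite sums and $|Y_jV_j|\le v_j<1$, so we may differentiate term by term.

Apply $\sum_{j\ne l}\partial_{s_j}\partial_{v_l}$ to the left side, and then set all parameters equal to $t$. Define

$$a_k=\frac{t^{2k}}{2k-1},\qquad U_k=\frac t{2k}\sum_l\partial_{v_l}\hat w_k.$$

The chain rule gives $\sum_l\partial_{s_l}\hat w_k=(w_k^{R+1})'-2kU_k/t$, where the prime denotes $d/dt$. Each mixed derivative can be computed from (B.2) with index $j$ or with index $l$. Equating the two results gives

$$\sum_{k,j}a_k\,(w_k^R)'(j\to o)\,U_k(o\to j)=\sum_{k,j}a_k\,w_k^R(j\to o)\Big[(w_k^{R+1})'-\frac{2k}tU_k\Big](o\to j). \tag{B.3}$$

**Step 2: a strict gain at branch points.** Multiply all the $v_l$ by $\varphi\le1$. By monotonicity and (A.1), the resulting value of $\hat w_k$ lies between $\varphi^{2k}w_k^{R+1}$ and $w_k^{R+1}$. Differentiating at $\varphi=1$ gives $0\le U_k\le w_k^{R+1}$. Set $\Gamma_k=w_k^{R+1}-U_k\ge0$.

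Let $j,l,l'$ be distinct neighbors of $o$. Let $\beta=|Y_l|$, and let $\alpha$ be the combined strength of the branches other than $j$ and $l$. By (A.1), the scaled value of $\hat w_1(o\to j)$ is at least $\mathbb E\psi(\varphi\alpha,\varphi\beta)$, with equality at $\varphi=1$. Differentiating (A.2) gives

$$\Gamma_1(o\to j)\ge\mathbb E\,\frac{2\alpha^2\beta^2(1-\alpha^2)(1-\beta^2)}{(1-\alpha^2\beta^2)^2}\ge2t^4\Big(\frac{1-t}{1+t}\Big)^{d_o}w_1^R(l\to o)\,w_1^R(l'\to o).$$

The second inequality uses $\beta\le t$, $\operatorname{artanh}\alpha\le(d_o-2)\operatorname{artanh}t$ and $\mathbb E\alpha^2\ge t^2w_1^R(l'\to o)$.

Let $S^R(t)$ be the third elementary symmetric polynomial of the numbers $w_1^R(j\to o)$, $j\sim o$. Fix a compact interval $I\subset(0,1)$. Averaging the last bound over pairs $l,l'$ gives, for some $c_I(d_o)>0$,

$$a_1\sum_j(w_1^R)'(j\to o)\,\Gamma_1(o\to j)\ge c_I(d_o)\,(S^R)'(t),\qquad t\in I. \tag{B.4}$$

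**Step 3: mass transport.** For functions of directed edges, put $[F,G]=\mathbb E\sum_{j\sim o}F(j\to o)G(o\to j)$. This form is symmetric by (3). We take expectations in (B.3) and integrate over $[t_1,t_2]\subset I$. All terms are absolutely integrable, because the moments are monotone and bounded, $\sum_kka_k<\infty$ uniformly on $I$, and $\mathbb E d_o<\infty$. We obtain

$$\sum_k\int a_k[(w_k^R)',\Gamma_k]\le\sum_k\int a_k\Big([(w_k^R)',w_k^{R+1}]-[w_k^R,(w_k^{R+1})']\Big)+C_I(t_2-t_1).$$

Let $E_k=w_k^R-w_k^{R+1}\ge0$. By symmetry of the form, the $k$-th integral on the right equals

$$\int a_k[w_k^R,E_k]'-2\int a_k[(w_k^R)',E_k].$$

The second integral is nonnegative. Since $a_k$ is increasing, integration by parts bounds the first by $a_k(t_2)[1,E_k(t_2)]$. The sum of these bounds over $k$ tends to zero as $R\to\infty$, by dominated convergence. Writing $S=\lim_RS^R$ and using (B.4), we conclude that

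$$\mathbb E\big[c_I(d_o)\,(S(t_2)-S(t_1))\big]\le C_I(t_2-t_1). \tag{B.5}$$

**Step 4: propagation through the tree.** Fix $t$. Right continuity is automatic, since a decreasing limit of continuous nondecreasing functions is right continuous.

Let $P_e^-\preceq P_e$ be the limit of the channels as the parameter increases to $t$. These limits also satisfy (B.1). Call $e$ *good* if $\chi(P_e^-)=\chi(P_e)$, which is equivalent to $P_e^-=P_e$.

An edge is good if and only if all its children are good. The "if" direction follows from (B.1). For the converse, (A.2) shows that $\psi(\alpha,\beta)-(1-\beta^2)^2\alpha^2$ is convex in $\alpha$. So for $e'\prec e$,

$$\chi(P_e)-\chi(P_e^-)\ge t^2\,\mathbb E(1-\beta^2)^2\,\big(\chi(P_{e'})-\chi(P_{e'}^-)\big),$$

where $\beta<1$ is the combined strength of the other children.

Call $e$ *active* if $w(e)>0$. If no edge is active, all edges are good. Otherwise, some node has three active incoming edges, for the following reason. An edge is active exactly when it has an active child. If $e'$ is its only active child, then $w(e)=t^2w(e')$. Since $w\le1$, every active edge has a descendant with two active children. Take such an edge, and then a second such edge below one of its two active children. At the tail of the second edge, the incoming edge from above is also active.

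By (B.5), almost surely $S$ is left continuous at $t$ at every node. At a node with three active incoming edges, $S$ strictly decreases if any one of its arguments decreases. So all incoming edges at that node are good. Hence all edges pointing toward that node are good. By induction on the distance, so are all edges pointing away from it.

This proves continuity of $\mathbb E[W_o^2\mid T]$ at $t$. Continuity of ${\rm Ov}^*$ follows from the coupling in Section A and dominated convergence. ∎

## C Sufficiency of the zero mode

We prove Theorem 1(2) and 1(3). Fix the tree, and let $\omega(s)=\mathbb E[W_o^2\mid T]$ at parameter $s$. Take $s<t$ and put $\varphi=s/t$. Write $|v|$ for the depth of $v$. The symbols $m_v$, $u_v$ and $T_v$ refer to the edge from $v$ to its parent.

**Moving noise to the leaves.** Let $\Pi$ be a finite set of nodes, none of which is an ancestor of another. Let $P_v$ be the channel from $\sigma_v$ to the labels in $\Pi\cap T_v$, at parameter $s$. Let $Q_v$ be the corresponding channel at parameter $t$, when each $v'\in\Pi$ is observed through independent noise of correlation $\varphi^{|v'|}$. Then

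$$B_{\varphi^{|v|}}P_v\preceq Q_v.$$

This is an equality on $\Pi$, and it passes from children to parent by (A.1). At the root it reads

$$P_o\preceq Q_o. \tag{C.1}$$

For part 2, take $\Pi$ to be level $R$. Eventually $\varphi^R$ is smaller than the fixed correlation of the leaf noise. So the second moment of the noisy posterior mean has lower limit at least $\omega(s)$, and $\omega(s)\uparrow\omega(t)$ by part 1. The noisy posterior mean is a conditional expectation of the noiseless one, and the latter converges to $W_o$ in $L^2$. Part 2 follows.

**Choosing a cutset.** For part 3, choose $a\in(0,1)$ with $s^2<t^2(1-a)$, and then $R\ge1$ with $\varphi^R\le a$. Call $v$ *strong* if $m_v\ge a$. For $R'>R$, follow each path from level $R$ downward until it first meets a strong node or reaches level $R'$. Let $\Pi$ be the set of strong endpoints, and $\Pi'$ the set of remaining endpoints at level $R'$.

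At a node that is not strong, (4) gives $t^2(1-a)\sum_{\rm children}m_{v'}\le m_v$. Hence

$$s^{2R'}\sum_{v\in\Pi'}m_v\to0\qquad\text{as }R'\to\infty. \tag{C.2}$$

**Discarding the weak branches.** Work at parameter $s$. Start from the labels on $\Pi$. Add, one at a time, the observations $O_v$ of a distant level of $T_v$, for $v\in\Pi'$.

Given the data $\mathcal A$ already present, the path from $v$ to $o$ is an Ising chain with external fields. Each step of this chain has regression coefficient at most $s$, because $\tanh(h+J)-\tanh(h-J)\le2\tanh J$ for $J\ge0$. Adding $O_v$ therefore changes the posterior mean of $\sigma_o$ by at most $s^{R'}$ times the change in the posterior mean of $\sigma_v$. By subadditivity, the latter change has second moment at most $\chi(O_v)$.

As the level of $O_v$ recedes, (A.3) applied to $T_v$ bounds the limit of $\chi(O_v)$ by $2m_v/(1-t^2)$. The successive changes are orthogonal, so

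$$\omega(s)\le\chi(P_o)+\frac{2s^{2R'}}{1-t^2}\sum_{v\in\Pi'}m_v. \tag{C.3}$$

**Using the strong branches.** Return to parameter $t$. By (6), the variables $(u_v)_{v\in\Pi}$ are functions of $x$. They are conditionally independent symmetric observations of the labels on $\Pi$. By Lemma 1,

$$\mathbb E\big|\mathbb E[\sigma_v\mid u_v]\big|\ge\mathbb E\big[\mathbb E[\sigma_v\mid u_v]^2\big]\ge\frac{(\mathbb E\,\sigma_vu_v)^2}{\mathbb Eu_v^2}\ge a.$$

So the best guess of $\sigma_v$ from $u_v$ has correlation at least $a\ge\varphi^{|v|}$, and $Q_o$ can be simulated from $x$. Equations (C.1)–(C.3) give $\mathbb E[\mathbb E[\sigma_o\mid x]^2]\ge\omega(s)$.

Let $s\uparrow t$. Since $x$ is measurable with respect to arbitrarily distant labels, $\mathbb E[\sigma_o\mid x]=\mathbb E[W_o\mid x]$. This conditional expectation has the same second moment as $W_o$, so the two are equal. ∎

## D A single informative direction

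We prove Lemma 2, working on $T'$. We have $\bar q(a)>0$ exactly when $\int K(a,b)\mathbf 1_{\bar q(b)>0}\,db>0$. By irreducibility, $\bar q>0$ almost everywhere.

A *field* is a function $y_o$ of the rooted tree with its positions and labels. Moving the root defines $y_v$. Put

$$\|y\|_+^2=\mathbb E(1+d_o)y_o^2,\qquad\|y\|_-^2=\mathbb E\frac{y_o^2}{1+d_o}.$$

By (3) and Cauchy–Schwarz, $H_\zeta$ is symmetric on fields and $\|H_\zeta y\|_-\le C\|y\|_+$. We claim that

$$f(\xi)\sigma-c_fx\ \text{ lies in the }\|\cdot\|_-\text{-closure of }\{H_\zeta y:\|y\|_+<\infty\}. \tag{D.1}$$

**Step 1: adding a mass.** For $h>0$, add $h$ to the right side of the first recursion in (4), and call the limit $m^h$. Exchanging two infima shows that $m^h\downarrow m$ as $h\downarrow0$. Starting from zero, iterate

$$u_e^h=(1-m_e^h)\Big(hf(\xi_i)\sigma_i+t\sum_{e'\prec e}u^h_{e'}\Big),\qquad e=(i\to j).$$

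Condition on the tree and the positions. As in Lemma 1, each iterate has correlation with $\sigma_i$ in $[0,m_e^h]$, and variance given $\sigma_i$ at most $(1-t^2)m_e^h(1-m_e^h)$. Its coefficients are nonnegative and increase with the iteration, and the labels are positively correlated. So the iterates converge in $L^2$. Set

$$y_i^h=\frac{hf(\xi_i)\sigma_i+t\sum_lu^h_{l\to i}}{1-t^2+h+t^2\sum_lm^h_{l\to i}}.$$

The calculations of Lemma 1 show that $y_i^h$ has conditional second moment at most $1$, and that $(t^2H_\zeta+h)y^h=hf(\xi)\sigma$. Thus $f(\xi)\sigma-y^h$ lies in the range of $H_\zeta$.

Along a sequence $h\to0$, take weak limits $\bar y$ and $\bar u$. For $\bar y$ we use the norm $\|\cdot\|_+$, and for $\bar u$ the norm $(\mathbb E\sum_{j\sim o}u_{j\to o}^2)^{1/2}$. On events where the relevant degree is bounded, the coefficients in the equations converge boundedly. Hence

$$\bar u_e=t(1-m_e)\sum_{e'\prec e}\bar u_{e'},\qquad\bar y_i=\frac t{Z_i}\sum_l\bar u_{l\to i}. \tag{D.2}$$

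Closed convex conditions survive weak limits. So $\bar u_e$ lies in the closed linear span of the labels of $T_e$. Also, $b_e=\mathbb E[\bar u_e\sigma_i\mid T,\xi]$ depends only on $T_e$ and its positions, and $0\le b_e\le m_e$.

**Step 2: the ratio $b_e/m_e$ is constant.** Put $\kappa_e=b_e/m_e$, with $0/0=0$. For distinct neighbors $l,j$ of $o$, define

$$\pi_{loj}=\frac{t^2m_{l\to o}m_{j\to o}}{Z_o},\qquad\pi_{oj}=\sum_{l\ne j}\pi_{loj}=\frac{m_{o\to j}m_{j\to o}}{1-g_{o\to j}g_{j\to o}}\le1.$$

The last equality follows from (7), and it shows that $\pi_{oj}=\pi_{jo}$. These weights are analogues of the invariant measures for biased walks on Galton–Watson trees in [23, 24].

Equation (D.2) gives $\pi_{oj}\kappa_{o\to j}=\sum_{l\ne j}\pi_{loj}\kappa_{l\to o}$. Therefore

$$\sum_{l\ne j}\pi_{loj}(\kappa_{l\to o}-\kappa_{o\to j})^2=\sum_j\pi_{oj}(\kappa_{j\to o}^2-\kappa_{o\to j}^2),$$

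where the left sum runs over ordered pairs. The right side has mean zero by (3). So whenever three branches at $o$ have $m>0$, they have the same value of $\kappa$.

Given $\xi_o=a$, the branches with $m>0$ form a Poisson process of finite positive intensity. Given that there are exactly three, they are independent and identically distributed. Their common value of $\kappa$ must therefore be a deterministic number $c(a)$.

For such a branch, rooted at $l$, (D.2) expresses $\kappa_{l\to o}$ as a weighted average over its own children. So it also equals $c(\xi_l)$. Thus $c(a)=c(b)$ for almost every pair with $K(a,b)>0$. By irreducibility, $c$ is constant. Hence $b_e=c\,m_e$ for all $e$.

**Step 3: identifying the limit.** Each $\bar u_e-cu_e$ lies in the closed span of the labels of $T_e$, and is uncorrelated with the label at the root of $T_e$. It is therefore uncorrelated with every label outside $T_e$. Iterating (D.2) past any fixed node shows that it is uncorrelated with every label. So it vanishes, and $\bar y=cx$.

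A closed subspace is weakly closed, so (D.1) holds with $c$ in place of $c_f$. Pairing with $x$ and using $H_\zeta x=0$ gives $c=c_f$.

**Step 4: transfer to the graph.** Bounded fields of finite radius are dense for $\|\cdot\|_+$. By (D.1), there is such a field $z$ for which

$$E=f(\xi)\sigma-c_fx^R-H_\zeta z$$

has $\|E\|_-$ as small as we wish, for all large $R$. Evaluate these fields on $G'$. For $y\in\mathcal C(\zeta,\eta)$,

$$|\langle y,f(\xi)\sigma-c_fx^R\rangle|\le(2\,{\rm tr}\tilde D)^{1/2}\|\tilde D^{-1/2}E\|+\sqrt{\eta n}\,\|\tilde D^{1/2}z\|.$$

Apply (2), and choose $\eta$ small after $z$. ∎

## E The held-out edges

We prove Lemma 3. Whp ${\rm tr}\tilde D\le Cn$, so that $\|y\|^2+\|y\|_4^4\le Cn$ on $\mathcal C(\zeta,\eta)$.

**Step 1: small entropy.** The operator $\mathcal L=\tilde D^{-1/2}H_\zeta\tilde D^{-1/2}$ is bounded, uniformly over all graphs. On a tree, every finitely supported $y$ satisfies

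$$t^2\langle y,H_\zeta y\rangle=(1-t^2)y_o^2+\sum_{v\ne o}(y_v-ty_{{\rm parent}(v)})^2.$$

By continuity, every $\ell^2$ null vector of $\mathcal L$ vanishes at $o$. So the expected spectral measure at the root has no atom at zero. By (2) and the method of moments, it is the limiting spectral distribution on $G'$.

Hence for small $a$, the spectral subspace $V$ of $\mathcal L$ for $[-a,a]$ has dimension an arbitrarily small fraction of $n$, whp. Every $y\in\mathcal C(\zeta,\eta)$ is within $\sqrt{\eta n}/a$ of $\tilde D^{-1/2}V$. It follows that for any $\rho,b>0$ and all small $\eta$, whp $\mathcal C(\zeta,\eta)$ has a $\rho\sqrt n$-net of size at most $e^{bn}$. This net depends only on $G'$.

**Step 2: an independent copy.** Given $(\xi,\sigma)$, couple $G''$ with a Poisson multigraph of intensities $\delta M_{ij}$ that is independent of $G'$. The expected discrepancy at a pair is at most $C\min(M_{ij},M_{ij}^2)$. Its total expectation is $o(n)$, by dominated convergence.

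After a further $o_{\mathbb P}(n)$ changes, the multigraph consists of $\lfloor\delta\sum_{i<j}M_{ij}\rfloor$ independent edges. This number is at most $Cn$ whp. Let $A^\circ$ be the adjacency matrix of its isolated edges, and let $P=\mathbb E[A^\circ\mid\xi,\sigma]$.

Changing one edge changes a bounded number of isolated edges. So $\|\hat A-A^\circ\|_1=o_{\mathbb P}(n)$, in the entrywise $\ell^1$ norm. In the Poisson multigraph, $ij$ is an isolated edge with probability

$$\delta M_{ij}\exp\Big(-\delta\sum_kM_{ik}-\delta\sum_kM_{jk}+\delta M_{ij}\Big),$$

where $M_{ii}=0$. By the law of large numbers, $\sum_kM_{ik}\to\lambda(\xi_i)$. Dominated convergence then gives

$$\|P-M^J\|_1\le\big(2\|\tilde K-\tilde K_J\|_{L^1}+o_{\mathbb P}(1)\big)n.$$

By their row sums, $\hat A$, $A^\circ$, $P$ and $M^J$ all have operator norm at most $3$, whp.

**Step 3: a uniform bound.** Let $\bar y$ be $y$ clipped to $[-L,L]$. For $y\in\mathcal C(\zeta,\eta)$ we have $\|y-\bar y\|^2\le Cn/L^2$. So clipping changes each of the four quadratic forms by at most $Cn/L$. Choose $L$ large, and then $J$ so large that $L^2\|\tilde K-\tilde K_J\|_{L^1}$ is small.

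For fixed $y$, conditionally on $(\xi,\sigma,G')$, McDiarmid's inequality gives

$$\mathbb P\big(|\bar y^\top(A^\circ-P)\bar y|>\rho n\big)\le2\exp(-c\rho^2n/L^4).$$

Take a union bound over the net of Step 1, with $b<c\rho^2/L^4$. Clipping is a contraction, so passing from the net to the whole set costs $O(\rho n)$. For small $\rho$ and $\eta$, we get whp

$$|y^\top(\hat A-M^J)y|\le\varepsilon n/3\qquad\text{for all }y\in\mathcal C(\zeta,\eta).$$

By homogeneity, every $y\in\mathbb R^n$ then satisfies

$$|y^\top(\hat A-M^J)y|\le\frac{\varepsilon n}3\left[\Big(\frac{\sum_i\tilde D_{ii}y_i^4}{4\,{\rm tr}\tilde D}\Big)^{1/2}+\frac{\|\tilde D^{-1/2}H_\zeta y\|^2}{\eta n}\right].$$

For $X\in\mathcal K(\zeta,\eta)$, average this over $y\sim\mathcal N(0,X)$. The bracket has mean at most $\sqrt3+1<3$. ∎

## F The upper bound

The following statement contains Theorem 2(1). The proof adapts the argument of [2, 5] to integrable kernels.

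**Proposition 5.** *Let $f\ge0$ be integrable. Consider a list of labelings of bounded length, computed from $A$, $K$, $t$, $\xi$ and $o(n)$ revealed labels. Under Assumption 1,*

$$\limsup\ \mathbb E\max_{s\in{\rm list}}\tfrac1n|\langle f(\xi)\sigma,s\rangle|\le\mathbb E[f(\xi_o)|W_o|].$$

*Proof.* By truncation, we may assume that $f$ is bounded. With $\lceil\sqrt n\rceil$ further revealed labels, one can choose the best element of the list and its sign, up to an error $o(1)$. So it suffices to bound $\mathbb E[f(\xi_v)\sigma_vs_v]$ for a single estimator $s$ and a uniform node $v$.

Fix $R$, and also reveal all labels at distance at least $R$ from $v$. Whp $B_R(v)$ is a tree and contains none of the nodes revealed earlier. Define

$$\Delta_i=\Big|\frac1n\sum_{j\ne i}K(\xi_i,\xi_j)\sigma_j\Big|+\Big(\frac1{n^2}\sum_{j\ne i}K(\xi_i,\xi_j)^2\Big)^{1/2}.$$

Since $\lambda(\xi_i)<\infty$, we have $\Delta_i\to0$ in probability. For fixed $b\in(0,1/4)$, only $o_{\mathbb P}(n)$ nodes have $\Delta_i>b$. So whp none of them lies in $B_R(v)$.

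Work on this event, and suppose $|B_R(v)|\le N$. The conditional law of the hidden labels is proportional to

$$\prod_{\text{edges}}(1+t\sigma_i\sigma_j)\prod_{\text{non-edges}}(1-M_{ij}),$$

where both products run over pairs that contain a hidden node. Use $\log(1-M)=-M+O(M^2)$, and separate the pairs inside the ball from the others. The logarithm of the second product is then a constant plus $O(N^2b)$, uniformly in the hidden labels.

Let $n\to\infty$, then $b\to0$, then $N\to\infty$. The posterior mean of $\sigma_v$ differs by $o_{\mathbb P}(1)$ from the broadcast posterior mean given level $R$. By (2), the upper limit is at most

$$\mathbb E\Big[f(\xi_o)\,\big|\mathbb E[\sigma_o\mid T,\text{ level }R]\big|\Big].$$

Let $R\to\infty$. ∎
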